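# Support set and optimal partition invariancy in multiparametric linear programming: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hladík described the critical regions of support set and optimal partition invariancy for a linear program in standard form whose objective vector, or whose right-hand side, is a vector of parameters. His proofs rest on normal cone theory and on the duality theorem, and obtain strict inequalities by perturbation. We derive all seven of his theorems, under their original assumptions, from one lemma with a short proof by linear algebra. The lemma treats weak and strict inequalities together: a minimal set of incompatible sign conditions determines a hyperplane, and the normal of this hyperplane gives the extremal direction needed. No separation, duality or cone generation theorem is assumed.

**Keywords:** *Linear programming, parametric optimization, support set, optimal partition, minimal infeasible subsystem.*

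## 1 Introduction

Parametric analysis asks for which data a chosen feature of an optimal solution survives. The classical feature is the optimal basis [3]. The optimal partition [1] and the support set [6] are alternatives that also make sense for nonbasic solutions. Hladík [7] determined the corresponding regions when the whole objective vector or the whole right-hand side varies, and Kheirfam [8] gave descriptions of the same type for strictly convex quadratic programs. Our aim is a short, self-contained proof of Hladík's results.

For $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, consider the pair

$$\min\ c^Tx\ \text{ subject to }\ Ax=b,\ x\ge0, \tag{P}$$

$$\max\ b^Ty\ \text{ subject to }\ A^Ty\le c. \tag{D}$$

Write $\sigma(x):=\{i\mid x_i>0\}$ for the support of a nonnegative vector. When both problems have optimal solutions, the *optimal partition* $(\mathcal B,\mathcal N)$ consists of the union $\mathcal B$ of the sets $\sigma(x)$ over all optimal $x$, and the union $\mathcal N$ of the sets $\sigma(c-A^Ty)$ over all optimal $y$.

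We replace either $c$ by a parameter $\lambda$, or $b$ by a parameter $\delta$. Fix an initial parameter value at which (P) has an optimal solution $x^*$, and put

$$P:=\sigma(x^*),\qquad Z:=\{1,\dots,n\}\setminus P.$$

The *critical regions* are the following.

- **Support set invariancy.** The sets $\Upsilon_1(x^*)$, $\Upsilon_2(x^*)$ and $\Upsilon_3(x^*)$ consist of the parameters for which some optimal $x$ satisfies $\sigma(x)=P$, $\sigma(x)\supseteq P$ and $\sigma(x)\subseteq P$, respectively.
- **Optimal partition invariancy.** Here $x^*$ is taken from a strictly complementary pair, so that the initial optimal partition is $(P,Z)$. The set $\Upsilon_p$ consists of the parameters with this optimal partition.

The main result of [7] describes these regions by linear equations and inequalities, read off from the lineality space and the extremal directions of a cone. Our Theorems 1–5 contain Theorems 1–7 of [7]. As there, full row rank of $A$ is needed only for $\Upsilon_2(x^*)$ under right-hand side perturbation, and nondegeneracy is never assumed.

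The proofs in [7] call on normal cone theory, which contains Farkas' lemma and the generation of a pointed cone by its extremal directions. To reach strict inequalities, they shift the constraints by a small vector $\varepsilon$ and dualize an auxiliary program. We replace all of this by Lemma 1, which we prove in full.

The statement of that lemma is classical. It combines Motzkin's transposition theorem [10] with Minkowski's theorem on cones, and it is essentially a case of Rockafellar's theorem on elementary vectors [12, Theorem 22.6], for which Minty [9] gave an elementary proof. The devices in our proof have precedents too. Conforti, Di Summa and Zambelli [2] proved Farkas' lemma through minimal infeasible systems of weak inequalities; see also [13, Section 10]. Gleeson and Ryan [4] related such systems to the vertices of an alternative polyhedron. Step 1 below is Radon's argument for Helly's theorem [11]. Our contribution is to combine these devices so that one hyperplane supplies the certificate, its extremality, and the strict as well as the weak case.

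Apart from Lemma 1, we need only the identity

$$c^Tx-b^Ty=x^T(c-A^Ty)\ge0,$$

valid for feasible $x$ and $y$. Call a feasible pair *complementary* if this quantity is zero. The identity has two consequences.

**(A)** A complementary pair is optimal. If one such pair exists, then every optimal pair is complementary.

**(B)** The optimal partition is $(P,Z)$ if and only if there are feasible $x$ and $y$ with $\sigma(x)=P$ and $\sigma(c-A^Ty)=Z$.

For necessity in (B), average finitely many optimal solutions of each problem. For sufficiency, note that $x$ and $y$ are complementary. By (A) they are optimal, every primal optimum vanishes on $Z$, and the slack of every dual optimum vanishes on $P$.

### Notation

| Symbol | Meaning |
|---|---|
| $A_P$, $x_P$ | the columns of $A$, the entries of $x$, indexed by $P$ |
| $A_P^T$ | $(A_P)^T$ |
| $\mathbf 1$ | the vector of ones |
| $\mathcal L^\perp$ | the orthogonal complement of $\mathcal L$ |
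| $\operatorname{rel\,int}\mathcal M$ | the relative interior of $\mathcal M$ |

A nonzero vector $g$ in a pointed cone $\mathcal C$ is an *extremal direction* if $g=d+d'$ with $d,d'\in\mathcal C$ forces $d$ to be a multiple of $g$. Positive multiples are identified. Conditions indexed by the empty set are vacuous.

## 2 A solvability lemma

Let $E$ and $M$ be matrices with the same number of columns, where $M$ has $r$ rows. Either matrix may have no rows. Put

$$\mathcal L:=\{d\mid Ed=0,\ Md=0\},\qquad \mathcal W:=\{d\in\mathcal L^\perp\mid Ed=0\},\qquad \mathcal C:=\{d\in\mathcal W\mid Md\ge0\}.$$

The map $d\mapsto Md$ is injective on $\mathcal W$, so $\mathcal C$ is pointed. Let $h_i$, $i\in I$, be a basis of $\mathcal L$, and let $g_j$, $j\in J$, be the extremal directions of $\mathcal C$.

**Lemma 1.** *For every vector $v$ and every $K\subseteq\{1,\dots,r\}$, the system*

$$E^Tu+M^Tw=v,\qquad w\ge0,\qquad w_K>0 \tag{1}$$

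*has a solution $(u,w)$ if and only if*

$$h_i^Tv=0\ \ \forall i\in I,\qquad g_j^Tv\ge0\ \ \forall j\in J,\qquad g_j^Tv>0\ \text{ whenever }(Mg_j)_K\ne0. \tag{2}$$

*Proof.* A solution of (1) gives $h_i^Tv=0$ and $g_j^Tv=(Mg_j)^Tw$, whence (2).

Conversely, suppose that $v\in\mathcal L^\perp$ and that (1) has no solution. We find an extremal direction violating (2). The rows of $E$ and $M$ span $\mathcal L^\perp$, so the affine space

$$\mathcal R:=\{w\mid E^Tu+M^Tw=v\text{ for some }u\}$$

is nonempty. A linear form is constant on the solutions of a consistent system of equations exactly when it is a combination of their left-hand sides. Here the combination with coefficient vector $d$ is $(Ed)^Tu+(Md)^Tw=d^Tv$, and $d$ may be reduced modulo $\mathcal L$. Hence

$$q^Tw\text{ is constant on }\mathcal R\iff q=Md\text{ for some }d\in\mathcal W, \tag{3}$$

and the constant is then $d^Tv$.

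*Step 1: a hyperplane.* Call the coordinate $w_k$ *good* if it satisfies its sign condition in (1). Choose an inclusion-minimal set $S$ such that no point of $\mathcal R$ is good in all coordinates from $S$. Then $S\neq\emptyset$. Let $\mathcal R_S$ be the projection of $\mathcal R$ to $\mathbb R^S$. By minimality, for each $k\in S$ some $z^k\in\mathcal R_S$ is good in all coordinates other than $k$.

The points $z^k$ are affinely independent. Otherwise, separating the positive and negative coefficients of an affine dependence gives a point $z\in\mathcal R_S$ that is a convex combination of each of two disjoint subfamilies. For every $k\in S$, one of these subfamilies omits $z^k$, so $z_k$ is an average of good values. Thus all coordinates of $z$ are good, contrary to the choice of $S$.

So $\mathcal R_S$ has dimension at least $|S|-1$, and it is not all of $\mathbb R^S$. It is therefore a hyperplane,

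$$\mathcal R_S=\{z\mid q_S^Tz=\beta\},$$

where we extend the normal by zeros to a vector $q\in\mathbb R^r\setminus\{0\}$.

*Step 2: its normal violates (2).* By the choice of $S$, we have $q^Tw\ne\beta$ on the convex set $\mathcal O:=\{w\mid w\ge0,\ w_K>0\}$. Choose the sign of $(q,\beta)$ so that $q^Tw>\beta$ on $\mathcal O$. Then

- $q\ge0$, since any coordinate can be increased without bound in $\mathcal O$;
- $\beta\le0$, since $t\mathbf 1\in\mathcal O$ for all $t>0$;
- $\beta<0$ if $q_K=0$, since the indicator vector of $K$ lies in $\mathcal O$.

By (3), $q=Mg$ and $\beta=g^Tv$ for some $g\in\mathcal W$. Thus $g$ is a nonzero vector of $\mathcal C$ that violates the inequality required of an extremal direction in (2).

*Step 3: $g$ is extremal.* Let $g=d+d'$ with $d,d'\in\mathcal C$. Then $0\le Md\le q$, so $Md$ vanishes outside $S$. By (3), the form $(Md)_S^Tz$ is constant on the hyperplane $\mathcal R_S$. Hence $Md$ is a multiple of $q=Mg$, and by injectivity $d$ is a multiple of $g$. $\square$

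We record the two extreme choices of $K$.

**Corollary 1.** *The sets of vectors $v$ for which $E^Tu+M^Tw=v$ is solvable with $w\ge0$, and with $w>0$, are respectively*

$$\mathcal Q_\ge:=\{v\mid h_i^Tv=0\ \forall i\in I,\ g_j^Tv\ge0\ \forall j\in J\},$$

$$\mathcal Q_>:=\{v\mid h_i^Tv=0\ \forall i\in I,\ g_j^Tv>0\ \forall j\in J\}.$$

*Moreover, $\mathcal Q_>=\operatorname{rel\,int}\mathcal Q_\ge$.*

*Proof.* Since $Mg_j\ne0$ for all $j$, the descriptions are Lemma 1 with $K=\emptyset$ and $K=\{1,\dots,r\}$.

The set $J$ is finite: if $\sigma(Mg_j)=\sigma(Mg_k)$, then $g_j-tg_k\in\mathcal C$ for small $t>0$, so the two directions coincide. Hence $\mathcal Q_>$ is open in $\mathcal L^\perp$. It is nonempty, as it contains $M^T\mathbf 1$. So the affine hull of $\mathcal Q_\ge$ is $\mathcal L^\perp$, and $\mathcal Q_>\subseteq\operatorname{rel\,int}\mathcal Q_\ge$. If $v\in\mathcal Q_\ge$ and $g_j^Tv=0$, then $v-tg_j\in\mathcal L^\perp\setminus\mathcal Q_\ge$ for all $t>0$, so $v$ is not relatively interior. $\square$

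## 3 Objective function perturbation

Let $c=\lambda$ vary, and let $x^*$ be optimal for $\lambda=\lambda^0$. Let $h_i$, $i\in I$, be a basis of $\mathcal L_Z:=\{x\mid Ax=0,\ x_Z=0\}$, and let $g_j$, $j\in J$, be the extremal directions of

$$\{x\mid Ax=0,\ x_Z\ge0\}\cap\mathcal L_Z^\perp.$$

This is the setting of Section 2 with $E=A$, $Mx=x_Z$ and $v=\lambda$. The equation in (1) becomes

$$A_P^Ty=\lambda_P,\qquad A_Z^Ty+w=\lambda_Z. \tag{4}$$

### 3.1 Support set invariancy

**Theorem 1** ([7, Theorems 1 and 2]). *The first two support set regions are*

$$\Upsilon_1(x^*)=\Upsilon_2(x^*)=\{\lambda\in\mathbb R^n\mid h_i^T\lambda=0\ \forall i\in I,\ g_j^T\lambda\ge0\ \forall j\in J\}.$$

*Proof.* The last set is $\mathcal Q_\ge$. By definition, $\Upsilon_1(x^*)\subseteq\Upsilon_2(x^*)$.

Let $\lambda\in\Upsilon_2(x^*)$, and let $x$ be optimal with $\sigma(x)\supseteq P$. For $d=\pm h_i$ and $d=g_j$, the point $x+td$ is feasible for small $t>0$. Hence $d^T\lambda\ge0$, and so $\lambda\in\mathcal Q_\ge$.

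Let $\lambda\in\mathcal Q_\ge$. By Corollary 1, system (4) has a solution with $w\ge0$. Its vector $y$ is dual feasible and complementary to $x^*$. By (A), $x^*$ is optimal, and so $\lambda\in\Upsilon_1(x^*)$. $\square$

The data were arbitrary, and $\lambda^0\in\Upsilon_1(x^*)$. The proof therefore also establishes complementary slackness:

**(C)** Every optimal solution of (P) is complementary to some dual feasible vector.

The formula of [7] for the third region follows. If $x^k$ ranges over the vertices of $\{x\mid Ax=b,\ x\ge0,\ x_Z=0\}$, then $\Upsilon_3(x^*)=\bigcup_k\Upsilon_1(x^k)$. The inclusion $\supseteq$ is immediate. For the other, let $x$ be optimal with $\sigma(x)\subseteq P$. A feasible point with minimal support inside $\sigma(x)$ is one of the vertices $x^k$, and it is optimal by (C) and (A).

### 3.2 Optimal partition invariancy

**Theorem 2** ([7, Theorem 3]). *If $(P,Z)$ is the optimal partition at $\lambda^0$, then*

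$$\Upsilon_p=\operatorname{rel\,int}\Upsilon_1(x^*)=\{\lambda\in\mathbb R^n\mid h_i^T\lambda=0\ \forall i\in I,\ g_j^T\lambda>0\ \forall j\in J\}.$$

*Proof.* The point $x^*$ has support $P$ and is feasible for every $\lambda$. By (B), $\lambda\in\Upsilon_p$ if and only if (4) is solvable with $w>0$. Apply Corollary 1 and Theorem 1. $\square$

**Remark 1.** The existence of a strictly complementary pair, due to Goldman and Tucker [5], need not be assumed either. Averaging gives an optimal $x^*$ with $\sigma(x^*)=\mathcal B$. If $g_j^T\lambda^0=0$ for some $j$, then $x^*+tg_j$ is optimal for small $t>0$ and has larger support, which is impossible. Hence $\lambda^0\in\mathcal Q_>$, and a solution of (4) with $w>0$ completes the pair.

## 4 Right-hand side perturbation

Let $b=\delta$ vary, and let $x^*$ be optimal for $\delta=\delta^0$. The dual feasible set $\mathcal D:=\{y\mid A^Ty\le c\}$ does not depend on $\delta$. Let $h_i$, $i\in I$, now be a basis of $\mathcal L_P:=\{y\mid A_P^Ty=0\}$, and let $g_j$, $j\in J$, be the extremal directions of

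$$\{y\mid A_P^Ty\le0\}\cap\mathcal L_P^\perp.$$

This is the setting of Section 2 with $E$ having no rows, $M=-A_P^T$ and $v=-\delta$. The equation in (1) becomes

$$A_Pw=\delta. \tag{5}$$

### 4.1 Support set invariancy

**Theorem 3** ([7, Theorems 4 and 5]). *The third and first support set regions are*

$$\Upsilon_3(x^*)=\{\delta\in\mathbb R^m\mid h_i^T\delta=0\ \forall i\in I,\ g_j^T\delta\le0\ \forall j\in J\},$$

$$\Upsilon_1(x^*)=\operatorname{rel\,int}\Upsilon_3(x^*)=\{\delta\in\mathbb R^m\mid h_i^T\delta=0\ \forall i\in I,\ g_j^T\delta<0\ \forall j\in J\}.$$

*Proof.* By (C), some $y^*\in\mathcal D$ satisfies $A_P^Ty^*=c_P$. For any $\delta$, each feasible $x$ with $\sigma(x)\subseteq P$ is complementary to $y^*$, and hence optimal. So $\delta\in\Upsilon_3(x^*)$ exactly when (5) has a solution $w\ge0$, and $\delta\in\Upsilon_1(x^*)$ exactly when it has a solution $w>0$. Apply Corollary 1. $\square$

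The remaining region calls for a mixture of weak and strict inequalities.

**Theorem 4** ([7, Theorem 6]). *Suppose that $A$ has rank $m$. Let $y^j$, $j\in V$, be the vertices of the face $\mathcal F_P:=\{y\in\mathcal D\mid A_P^Ty=c_P\}$. Divide the directions $d$ of the edges of $\mathcal D$ leaving $y^j$, bounded or not, into the set $H_j$ of those with $A_P^Td=0$ and the set $G_j$ of the others. Then*

$$\Upsilon_2(x^*)=\bigcup_{j\in V}\{\delta\in\mathbb R^m\mid d^T\delta\le0\ \forall d\in H_j,\ d^T\delta<0\ \forall d\in G_j\}.$$

*Proof.* Let $T_j\supseteq P$ index the dual constraints that are tight at $y^j$. We claim that $\delta\in\Upsilon_2(x^*)$ if and only if, for some $j\in V$, the system

$$A_{T_j}w=\delta,\qquad w\ge0,\qquad w_P>0 \tag{6}$$

is solvable. A solution of (6), extended by zeros, is complementary to $y^j$. It is therefore optimal, and its support contains $P$.

Conversely, let $x$ be optimal with $\sigma(x)\supseteq P$. By (C), some $y\in\mathcal D$ is complementary to $x$. Choose one whose set $T\supseteq\sigma(x)$ of tight constraints is maximal. If $A_T^Td=0$ for some $d\neq0$, then $A^Td\ne0$ by the rank assumption, and moving from $y$ along $d$ or $-d$ makes a further constraint tight. So no such $d$ exists, and $y$ is a vertex $y^j$ of $\mathcal F_P$. Then $w=x_{T_j}$ solves (6), which proves the claim.

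Apply Lemma 1 to (6), with $E$ having no rows, $M=-A_{T_j}^T$, $v=-\delta$ and $K=P$. Since $y^j$ is a vertex of $\mathcal D$, we have $\mathcal L=\{0\}$ and $\mathcal C=\{d\mid A_{T_j}^Td\le0\}$. Near $y^j$, the set $\mathcal D$ coincides with $y^j+\mathcal C$, so the extremal directions of $\mathcal C$ are the edge directions at $y^j$. Condition (2) thus describes the $j$-th member of the union. $\square$

### 4.2 Optimal partition invariancy

**Theorem 5** ([7, Theorem 7]). *If $(P,Z)$ is the optimal partition at $\delta^0$, then $\Upsilon_p=\Upsilon_1(x^*)$.*

*Proof.* By (B) at $\delta^0$, some $y\in\mathcal D$ has $\sigma(c-A^Ty)=Z$. This vector is dual feasible for every $\delta$. By (B) again, $\delta\in\Upsilon_p$ exactly when (5) has a solution $w>0$. This is the condition found for $\Upsilon_1(x^*)$ in the proof of Theorem 3. $\square$

### 4.3 Illustrative example

**Example 1.** We trace the proof of Lemma 1 on the data of [7, Example 2]:

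$$A=\begin{pmatrix}3&1&0\\3&-1&3\end{pmatrix},\qquad c=(0,2,-3)^T,\qquad \delta^0=(3,3)^T,\qquad x^*=(\tfrac12,\tfrac32,1)^T.$$

Here $P=\{1,2,3\}$. For $\delta=(1,-2)^T$, the solutions of (5) form the line

$$\mathcal R=\{(t,\ 1-3t,\ -\tfrac13-2t)^T\mid t\in\mathbb R\}.$$

The conditions $w_1\ge0$ and $w_3\ge0$ are separately satisfiable on $\mathcal R$, but not together. So $S=\{1,3\}$, and $\mathcal R_S$ is the hyperplane $6w_1+3w_3=-1$. Its extended normal is $q=(6,0,3)^T=-A^Tg$ with $g=(-1,-1)^T$. This is the extremal direction whose inequality $-\delta_1-\delta_2\le0$ excludes $\delta$ from $\Upsilon_3(x^*)$.

## 5 Concluding remarks

Each critical region above is the set of parameters for which a system of the form (1) is solvable, or a finite union of such sets. The kind of invariancy determines which coordinates must be strictly positive. Radon's argument uses only that each sign condition defines an interval, so it does not distinguish open from closed half-lines. This is why the support set and optimal partition results share one proof, with no perturbation step.

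The descriptions themselves are those of [7]. In particular, the number of extremal directions may still be exponential, and we claim no improvement in the cost of listing them.
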